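\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{notation}{Notation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{From Algorithms to Contracts: A Black-Box Reduction\\ with Private Types and Hidden Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Bayesian mechanism design, any algorithm can be turned into an incentive compatible mechanism with almost the same welfare. We prove such a theorem for contracts, where agents can misreport their types and also disobey their instructions. Agents are risk neutral and have independent types, each consisting of a class from a finite set and a cost per unit-of-effort. Given black-box access to any algorithm that assigns actions, we construct a randomized contract that runs in expected polynomial time and is exactly Bayesian incentive compatible. Up to an additive $\epsilon$, it produces the algorithm's distribution over outcomes at no greater expected cost to any agent. This holds for any number of agents. It holds even if only a joint outcome is observed, given an oracle for its distribution; in that case the contract uses secret audits with possibly large payments.

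The reduction preserves the welfare of every approximation algorithm. For single-parameter costs whose distributions have non-increasing elasticity, and with negative transfers allowed, it also turns the algorithm's virtual welfare into revenue. We show that secrecy is needed for joint outcomes, and that negative transfers are needed for the revenue guarantee.
\end{abstract}

\section{Introduction}

A principal who divides work among many agents faces three obstacles. She does not know what the work costs them, she cannot see what they do, and finding the best division may be computationally hard. When actions are observable, the first and third obstacles can be handled separately. The \emph{black-box reductions} of \cite{HL10,HKM11,BH11,DHKN17} take any allocation algorithm and return a Bayesian incentive compatible mechanism with almost the same welfare. This paper asks whether the same is possible when actions are hidden.

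\paragraph{\bf Why hidden action is different.}
The known reductions replace each reported type by a random surrogate and run the algorithm on the surrogates. For single-parameter types this makes the allocation rule monotone, which suffices by Myerson's lemma \cite{Myerson81}. Alon, D\"utting and Talgam-Cohen \cite{ADT21} showed that monotonicity does not suffice for contracts. Their counterexample is a \emph{constant} rule, and no replacement of types changes a constant rule.

Teams add a second difficulty. If only a joint outcome is observed, then what it reveals about one agent depends on what the others do. Repairing one agent's incentives changes his behavior, which can break the incentives of the rest.

\paragraph{\bf Outcomes vs.~actions.}
The characterization in \cite{ADT21} suggests a way forward. It says that a single-agent rule fails to be implementable exactly when some plan of misreports and deviations yields the same outcome distributions at a lower cost. Such a plan is also a better way to do the work. We therefore give up on the algorithm's actions and keep its \emph{outcomes}. We show that this change of target makes a general reduction possible (see Table~\ref{tab:position}).

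\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
 & Observable action & Hidden action, & Hidden action,\\
 & & individual outcomes & team outcome\\
\midrule
Single-parameter types & \cite{HL10} & This paper & This paper\\
Finite multi-parameter types & \cite{HKM11,BH11,DHKN17} & This paper & This paper\\
\bottomrule
\end{tabular}
\caption{Black-box reductions for independent types.}
\label{tab:position}
\end{table}

\subsection{Our Results}

Our model has $N$ risk-neutral agents with independent types, and costs and rewards in $[0,1]$. It covers the private cost per unit-of-effort of \cite{ADT21} and the finite multi-parameter types of \cite{GSW21}. Incentive compatibility (IC) is Bayesian, and includes deviations that combine a misreport with disobedience.

\begin{theorem*}[Black-box reduction; see Theorem~\ref{thm:main}]
Every algorithm can be converted into an exactly IC randomized contract whose outcome distribution is within $\epsilon$ of the algorithm's, and in which each agent's expected cost is higher by at most $\epsilon$. The expected running time is polynomial in $N$, $1/\epsilon$ and the size of one agent's description. The principal may observe one outcome per agent, or only a team outcome whose distribution is given by an oracle.
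\end{theorem*}

There is no structural assumption on the outcome distributions, and feasibility constraints on who is hired for what are respected. To our knowledge this is the first such reduction with hidden actions. It implies that every approximation guarantee for welfare carries over from algorithms to contracts, up to an additive $\epsilon$ (Corollary~\ref{cor:welfare}).

The proof has two new parts. The first attaches a payment vector to each output of the algorithm, and adjusts these vectors by gradient descent until the agent's best responses reproduce the algorithm's outcomes. The second constructs a polynomial-size system of audits that is \emph{closed}: whatever the other agents must do during an audit can itself be enforced by audits in the system.

As in the notion of implementability of \cite{ADT21}, this theorem makes transfers non-negative by adding a constant, so it gives no guarantee on revenue. Our second result does.

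\begin{theorem*}[Revenue; see Theorem~\ref{thm:revenue}]
Suppose that types are single-parameter, virtual costs lie in $[0,1]$, each cost distribution has non-increasing elasticity, and negative transfers are allowed. Then every algorithm can be converted into an exactly IC, interim individually rational contract that runs in expected polynomial time and whose revenue is at least the algorithm's virtual welfare minus $\epsilon$.
\end{theorem*}

The elasticity condition holds for uniform distributions and for truncated exponential, gamma and log-normal distributions. The maximum virtual welfare bounds the revenue even of a principal who sees all actions, so the theorem yields approximations to that benchmark.

Two features of these results cannot be removed. A reduction for teams that reveals the recommended actions and payments needs exponentially many queries (Proposition~\ref{prop:secrecy}). With non-negative transfers the revenue guarantee fails, even for uniform costs (Proposition~\ref{prop:ll}).

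\subsection{Related Work}

The general framework is due to Myerson \cite{Myerson82}. Its computational study for one agent begins with \cite{GSW21,ADT21}. The virtual welfare maximizer need not be implementable \cite{ADLT23}, and optimal deterministic menus are hard to approximate even for single-parameter types \cite{CCLXZ25}. Near-optimal randomized menus can be computed by linear programming \cite{CMG22}.

Algorithms for teams without private types appear in \cite{BFN06,DEFK23}. With private types, Castiglioni et al.~\cite{CMG23} treat individual outcomes with submodular or supermodular rewards. Cacciamani et al.~\cite{CBCG24} allow general outcomes, using programs whose size is exponential in the number of agents. Bollini et al.~\cite{BCM26} treat binary effort with a single task or constantly many agents. These works maximize revenue under limited liability, so their guarantees are incomparable to ours.

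From the black-box literature we borrow surrogates and replicas \cite{HKM11}. From Dughmi et al.~\cite{DHKN17} we borrow online matching with entropy regularization, and the exact sampler of Lemma~\ref{lem:race}.

Moral hazard in teams goes back to Holmstr\"om \cite{Holmstrom82}. Enforcing effort through rare changes in the behavior of others is an idea of Legros and Matthews \cite{LM93}, developed for secret recommendations by Rahman and Obara \cite{RO10} and Rahman \cite{Rahman12}. These are existence results, and Section~\ref{sec:teams} gives an algorithmic counterpart that uses polynomially many queries. The rescaling step in Section~\ref{sec:revenue} is the classical device of menus of linear contracts \cite{LT86}. McAfee and McMillan \cite{MM91} used it to show that, under suitable conditions, hidden action does not lower the optimal revenue from a team. Our contribution there is to make it apply to arbitrary algorithms.

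\section{Model}

\begin{notation}
We write $[n]=\{0,\dots,n\}$. Agents are $a=1,\dots,N$, and we drop the subscript $a$ when one agent is fixed. Distance between distributions is total variation distance.
\end{notation}

\subsection{Multi-Agent Instance}

Each agent has action set $[n]$, partitioned into \emph{jobs}. Let $J(k)$ be the job that contains action $k$. The principal can enforce a job, but the choice of action within it is hidden. For instance, the jobs $\{0\}$ and $\{1,\dots,n\}$ describe an agent who is either left out or hired. Only some job profiles are \emph{feasible}.

\paragraph{\bf Types.}
A type is a pair $\theta=(z,c)$. Here $z$ is a \emph{class} from a finite set $Z$, and $c\in[0,1]$ is a cost per unit-of-effort. Action $k$ costs $\theta(k)=c\,\gamma_{z,k}$, where $\gamma_{z,k}\in[0,1]$. The jobs and the efforts $\gamma$ may differ between agents. Agent $a$'s type is private, and is drawn from a prior $G_a$ independently of the other types. His class is $z$ with probability $\pi_a(z)>0$.

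\paragraph{\bf Outcomes.}
An agent of class $z$ who takes action $k$ makes the \emph{move} $e=(z,k)$. We consider two kinds of instances.
\begin{itemize}
\item \emph{Individual outcomes.} Each agent independently generates $j_a\in[m]$ from a given distribution $F_a(e_a)$. The outcome is $(j_1,\dots,j_N)$.
\item \emph{Team outcome.} A single outcome $j\in[m]$ is drawn with probability $F_j(w)$, which is an arbitrary function of the profile $w$ of moves.
\end{itemize}
The principal observes the outcome, and receives a reward in $[0,1]$ that depends on it.

\paragraph{\bf The black box.}
An \emph{algorithm} $\A$ is a possibly randomized map from type profiles to action profiles whose job profiles are feasible. Let $\Cost_a(\A)$ be agent $a$'s expected cost when types are drawn from the priors and everyone follows $\A$. The outcome distribution of $\A$ is defined in the same way.

The reduction is given the jobs, the efforts and the class probabilities. In one step it may sample a prior or call $\A$. In a team instance it may also query the vector $F(w)$ at a profile with feasible jobs. It is not told which job profiles are feasible. Efforts and probabilities are rational, and running times may depend polynomially on their bit length. Arithmetic involving sampled or reported costs takes unit time.

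\subsection{Contracts}

A \emph{contract} is a randomized procedure to which the principal commits. It defines the following game.
\begin{enumerate}
\item Each agent privately reports a type.
\item Each agent receives a private message that includes a job and a recommended action. He takes any action in that job.
\item The outcome is realized. Each agent receives a transfer that depends on the reports, the outcome and the principal's coins.
\end{enumerate}
An agent's utility is his transfer minus his cost. \emph{Welfare} is expected reward minus total cost, and \emph{revenue} is expected reward minus total transfers.

\begin{definition}
A contract is \emph{IC} if, when the other agents are truthful and obedient, every type of every agent maximizes his expected utility by being truthful and obedient. The maximum is over all reports and all rules that map his message to an action in the assigned job.
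\end{definition}

A contract is \emph{individually rational (IR)} if every type has non-negative expected utility under truthful and obedient play. It has \emph{limited liability} if all transfers are non-negative.

\subsection{An Example}

\begin{example}[from \cite{ADT21}, without normalization]
One agent has efforts $(0,1,3,10)$ and cost $c\in\{1,4\}$ with equal probability. His four actions have outcome distributions $(1,0,0)$, $(0,1,0)$, $(0,\frac12,\frac12)$ and $(0,0,1)$. The algorithm assigns action $2$ to both types.
\end{example}

No payments implement this rule \cite{ADT21}. Now offer the transfers $(0,5,20)$. The four actions give type $1$ the utilities $(0,4,9.5,10)$, and type $4$ the utilities $(0,1,0.5,-20)$. So the two types take actions $3$ and $1$. The outcome distribution is still $(0,\frac12,\frac12)$, and the expected cost falls from $7.5$ to $7$. Our reduction finds substitutions of this kind for all agents at once.

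\subsection{Relation to Classic Settings}

With $|Z|=1$ types are \emph{single-parameter}, as in \cite{ADT21}. With $c=1$ we get finite types that determine both costs and outcome distributions, as in \cite{GSW21,CMG22}. If every job is a single action, then actions are observable, and we get Bayesian mechanism design with an explicit list of allocations for each agent. With one type per agent and a team outcome, we get moral hazard in teams.

\section{The Reduction}

\begin{theorem}[Black-box reduction]\label{thm:main}
Consider an instance with individual outcomes or with a team outcome. For every algorithm $\A$ and every $\epsilon\in(0,1)$ there is a contract with the following properties.
\begin{enumerate}
\item {\sc Incentives:} It is IC and IR, and has limited liability.
\item {\sc Feasibility:} It always assigns a job profile that $\A$ has returned.
\item {\sc Outcomes:} Its outcome distribution is within $\epsilon$ of that of $\A$.
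\item {\sc Costs:} The expected cost of each agent $a$ is at most $\Cost_a(\A)+\epsilon$.
\item {\sc Running time:} With black-box access to $\A$, it is constructed and run in expected time $\mathrm{poly}(N,n,m,|Z|,1/\epsilon)$.
\end{enumerate}
Properties 3 and 4 refer to truthful and obedient play, averaged over the types and all coins.
\end{theorem}

Section~\ref{sec:ironing} solves an idealized problem in which certain functions of an agent's move can be paid directly. Sections~\ref{sec:individual} and~\ref{sec:teams} realize these payments from individual outcomes and from a team outcome.

\subsection{Ironing with Hidden Action}\label{sec:ironing}

Suppose that each move $e$ of each agent has a rational \emph{score} $f_e\in\mathbb{R}^d$ with $\|f_e\|_1\le1$. An \emph{offer} is a job $J$ together with a function $T:Z\times J\to\mathbb{R}$. In an \emph{idealized contract} each agent is shown an offer, and is recommended the smallest action that maximizes $T(z,k)-\theta(k)$ for his reported type. He is paid $T$ evaluated at his actual move, plus a \emph{side payment} that does not depend on anyone's action.

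\begin{proposition}\label{prop:iron}
Let $1/\eta\ge2$ be an integer. There is an IC idealized contract that runs in expected time $\mathrm{poly}(N,n,d,|Z|,1/\eta)$ and always assigns a job profile returned by $\A$. Its offers are affine functions of the score with $|T|\le4/\eta$, and its side payments have a known lower bound. Under truthful and obedient play there is a random variable $X$, which determines a profile $\hat e$ of \emph{target moves}, such that:
\begin{enumerate}
\item[(a)] The profile $\hat e$ is distributed as the moves under $\A$, and its jobs are the assigned jobs.
\item[(b)] The actual moves $e_1,\dots,e_N$ are independent given $X$, and for every agent $a$,
\[
\E\big\|\,\E[f_{e_a}\mid X]-f_{\hat e_a}\big\|_1\le\eta .
\]
\item[(c)] The expected cost of each agent $a$ is at most $\Cost_a(\A)+\eta$.
\end{enumerate}
\end{proposition}

We use one external tool.

\begin{lemma}[{\cite[Theorem 3.4 of the 2017 arXiv version]{DHKN17}}]\label{lem:race}
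Given $\lambda>4$ and sample access to $L$ distributions on $[0,1]$ with means $\mu_1,\dots,\mu_L\in(0,1)$, one can draw an index $s$ with probability exactly proportional to $e^{\lambda\mu_s}$, in expected time $\mathrm{poly}(\lambda,L)$.
\end{lemma}

Our parameters are
\[
\zeta=\frac{\eta}{8},\quad B=\frac2\eta,\quad K=\frac{|Z|}{\zeta},\quad L=\frac{4KB^2}{\zeta^2},\quad \tau=\frac{\zeta}{L},\quad H=\frac{126(n+1)d\,B^3L^2}{\zeta^3}.
\]
Note that $B\ge4$ and that $L$ divides $H$.

\paragraph{\bf Surrogates.}
For each agent, sample a list of $L$ \emph{surrogates} $\theta^s=(z^s,c^s)$ independently from his prior. Now fix an agent. Let $x(s)$ be the distribution of the action that $\A$ gives him when his input is $\theta^s$ and the other inputs are drawn uniformly and independently from the other lists. One call to $\A$ yields a sample from $x(s)$.

\paragraph{\bf The adjustment process.}
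The process for this agent has $H$ rounds. Its state consists of a count $\nu_s$ for each surrogate $s$, and a vector $t_{s,i}\in[-B,B]^d$ for each surrogate $s$ and action $i$. All of these start at zero. Surrogate $s$ is \emph{available} while $\nu_s<H/L$. After $h$ rounds its \emph{price} is $p_s=\zeta(\nu_s-h/L)$, so the prices sum to zero.

The offer attached to $(s,i)$ has job $J(i)$ and payment
\[
T_{s,i}(e)=\langle t_{s,i},\,f_e-f_{(z^s,i)}\rangle .
\]
For a type $\theta$ of class $z$, define
\[
u(\theta;s,i)=\max_{k\in J(i)}\{T_{s,i}(z,k)-\theta(k)\},\qquad v(\theta,s)=\E_{i\sim x(s)}[u(\theta;s,i)].
\]
We have $|T_{s,i}|\le 2B$ and $u\in[-3B,2B]$. A round draws a fresh type $\theta$ from the prior and proceeds as follows.
\begin{enumerate}
\item Draw an available surrogate $s$ with probability $\sigma_s(\theta)\propto\exp\big((v(\theta,s)-p_s)/\tau\big)$.
\item Draw $i\sim x(s)$, and let $k$ be the smallest maximizer in $u(\theta;s,i)$.
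\item Increase $\nu_s$ by one. Add $\zeta(f_{(z^s,i)}-f_{(z,k)})$ to $t_{s,i}$, and clip each coordinate to $[-B,B]$.
\end{enumerate}
Since $|u-p_s|\le 3B+H$, Lemma~\ref{lem:race} applies after an affine rescaling. It performs Step~1 exactly, in expected polynomial time. We also recall that $\sigma(\theta)$ maximizes
\begin{equation}\label{eq:gibbs}
\sum_s\sigma_s\big(v(\theta,s)-p_s\big)+\tau\,\Ent(\sigma)
\end{equation}
over distributions $\sigma$ on the available surrogates, where $\Ent(\sigma)=-\sum_s\sigma_s\ln\sigma_s\in[0,\ln L]$.

\paragraph{\bf The contract.}
Independently for each agent, draw a number uniformly from $\{0,\dots,H-1\}$ and simulate that many rounds of his process. Then perform Step~1 with his \emph{report}, obtaining a surrogate $s_a$. Run $\A$ on the $N$ selected surrogates, obtaining actions $i_1,\dots,i_N$. Give agent $a$ the current offer attached to $(s_a,i_a)$.

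For the side payment, repeat Step~1 independently, with the same state and report, until the selected surrogate $s$ is drawn again. If this takes $Q$ draws, pay $-p_s+\tau\sum_{q=1}^{Q-1}1/q$. This is at least $-\zeta H$. Given $s$, the harmonic sum has expectation $\sum_{q\ge1}(1-\sigma_s)^q/q=-\ln\sigma_s$; see \cite{MS14} for this estimator. Also $\E[Q]=\sum_s\sigma_s/\sigma_s\le L$, so the expected running time is polynomial.

\medskip
The main estimate is that agents do almost as well in the process as they would by following $\A$ without pay. Let $u_h$ be the value of $u(\theta;s,i)$ in round $h$.

\begin{lemma}\label{lem:select}
In a complete run of the process, $\frac1H\sum_{h=1}^H\E[-u_h]\le\Cost(\A)+5\zeta$.
\end{lemma}

\begin{proof}
Partition the types into $K$ cells, each consisting of one class and an interval of costs of length $\zeta$. Let $\Delta$ be the distance between the distribution of the cell under the prior and its empirical distribution in the agent's list. By the variance of a binomial and the Cauchy--Schwarz inequality, $\E[\Delta]\le\frac12\sqrt{K/L}=\zeta/(4B)$.

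Fix all lists. Couple a type $\theta$ from the prior with a uniform surrogate $s^\circ$, so that they share a cell with probability $1-\Delta$. If they do, taking action $i$ itself shows that $u(\theta;s^\circ,i)\ge-\theta^{s^\circ}(i)-\zeta$. Otherwise $u\ge-3B$. Hence in every state
\[
\E[-v(\theta,s^\circ)+p_{s^\circ}]\le W:=\frac1L\sum_s\E_{i\sim x(s)}[\theta^s(i)]+\zeta+3B\Delta ,
\]
where we used that the prices sum to zero.

Let $D_h=\frac\zeta2\sum_s(\nu_s-h/L)^2$, evaluated after $h$ rounds. Selecting $s$ increases this potential by at most $p_s+\zeta/2$. Suppose that all surrogates are available at the start of round $h$. By \eqref{eq:gibbs}, the expected value of $v-p$ at the selected surrogate is then within $\tau\ln L$ of its maximum over all surrogates. Thus
\[
\E[-u_h+D_h-D_{h-1}\mid\text{past}]\le W+\tau\ln L+\zeta/2\le W+2\zeta .
\]
Let $\rho\le H$ be the first round after which some surrogate is unavailable. Summing up to this stopping time gives
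\begin{equation}\label{eq:drift}
\E\Big[\sum_{h\le\rho}-u_h\Big]+\E[D_\rho]\le(W+2\zeta)H .
\end{equation}
Since $W+2\zeta\le5B$ and $-u_h\ge-2B$, we get $\E[D_\rho]\le7BH$. After round $\rho$ some count equals $H/L$, so $D_\rho\ge\frac\zeta2((H-\rho)/L)^2$. By Jensen's inequality and the choice of $H$,
\[
\E[H-\rho]\le L\sqrt{14BH/\zeta}\le\frac{\zeta H}{3B}.
\]
The rounds after $\rho$ therefore contribute at most $\zeta H$ to $\E[\sum_h -u_h]$. Together with \eqref{eq:drift}, this bounds the average by $W+3\zeta$.

Finally, average over the lists. Uniformly chosen surrogates are then distributed as the priors, so $\E[W]\le\Cost(\A)+2\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iron}]
Fix the lists. A complete run uses each surrogate exactly $H/L$ times, and a truthful agent occupies a uniformly random round. So the surrogates of truthful agents are uniform and independent. When the others are truthful, agent $a$'s action $i_a$ thus has distribution $x(s_a)$ given his state, report and surrogate. If he too is truthful and obedient, then $(\theta_a,s_a,i_a,k_a)$ is distributed as in a uniformly random round of a complete run.

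\emph{Incentives.} Condition on the agent's state, which does not depend on his report. Suppose type $\theta$ reports $\theta'$. His expected side payment is $-\sum_s\sigma_s(\theta')p_s+\tau\Ent(\sigma(\theta'))$, and the offer attached to $(s,i)$ gives him at most $u(\theta;s,i)$. His expected utility is therefore at most \eqref{eq:gibbs} evaluated at $\sigma(\theta')$. Truthful and obedient play attains the maximum of \eqref{eq:gibbs}.

\emph{Targets.} Let $X$ consist of the lists and all pairs $(s_a,i_a)$, and let $\hat e_a=(z^{s_a},i_a)$. Averaging over the lists gives (a). The output of $\A$ depends on the agents' states and types only through their surrogates. So the actual moves are independent given $X$, and the conditional distribution of $e_a$ depends only on the lists and $(s_a,i_a)$.

\emph{Scores and costs.} We use the analysis of projected gradient descent \cite{Zinkevich03}. Let $t^h$ be the concatenation of the vectors $t_{s,i}$ before round $h$. Let $\xi_h$ equal $f_{(z^s,i)}-f_{(z,k)}$ in the block used in round $h$, and zero elsewhere. Then $\|\xi_h\|_2\le2$. Clipping does not increase the distance to any point $t^*$ of the cube, so
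\[
\|t^{h+1}-t^*\|_2^2\le\|t^h-t^*\|_2^2+2\zeta\langle\xi_h,t^h-t^*\rangle+4\zeta^2 .
\]
Sum over $h$ and take $t^*=B\,\mathrm{sign}(\sum_h\xi_h)$. This gives
\[
B\Big\|\sum_h\xi_h\Big\|_1\le\sum_h\langle t^h,\xi_h\rangle+\frac{B^2L(n+1)d}{2\zeta}+2\zeta H\le\sum_h\langle t^h,\xi_h\rangle+3\zeta H .
\]
The type $\theta_h$ and action $k_h$ of round $h$ satisfy $\langle t^h,\xi_h\rangle+\theta_h(k_h)=-u_h$. By Lemma~\ref{lem:select},
\begin{equation}\label{eq:both}
\frac1H\sum_h\E[\theta_h(k_h)]+\frac BH\,\E\Big\|\sum_h\xi_h\Big\|_1\le\Cost(\A)+\eta .
\end{equation}
The first term is the agent's expected cost, which proves (c). Given the lists, block $(s,i)$ of $\frac1H\E[\sum_h\xi_h]$ equals $\Pr[s,i]\,\big(f_{(z^s,i)}-\E[f_e\mid s,i]\big)$. By Jensen's inequality and \eqref{eq:both}, the expectation in (b) is at most $(1+\eta)/B\le\eta$.
\end{proof}

\subsection{Individual Outcomes}\label{sec:individual}

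\begin{proof}[Proof of Theorem~\ref{thm:main} for individual outcomes]
Apply Proposition~\ref{prop:iron} with $f_e=F_a(e)$ and $\eta=1/\lceil N/\epsilon\rceil$. An affine function of $F_a(e)$ is the expectation of a transfer that depends on agent $a$'s own outcome. Paying these transfers gives an IC contract.

Given $X$, the outcome has the product distribution with factors $\E[F_a(e_a)\mid X]$. Its distance from the product of the distributions $F_a(\hat e_a)$ is at most the sum of the distances between the factors. By (b), the expectation of this sum is at most $N\eta/2$. Now (a) gives Property~3, and (c) gives Property~4.

The transfers have a known lower bound. Add a constant that makes all of them at least $1$. This gives limited liability and IR without affecting IC.
\end{proof}

\subsection{Team Outcomes}\label{sec:teams}

In a team, the principal will base an agent's incentives on rare occasions when she secretly prescribes what everyone else does. Let $d=|Z|(n+1)$ be the number of moves of one agent.

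Let $w$ be a profile of moves in which agent $a$ has job $J$, and let $j$ be an outcome. The \emph{signature} of $(w,j)$ for $a$ is the function
\[
\psi_a^{w,j}:Z\times J\to[0,1],\qquad \psi_a^{w,j}(e)=F_j(e,w_{-a}).
\]

\begin{definition}
An \emph{audit system} has, for each agent $a$ and job $J$, a list of pairs $(w,j)$. In each listed pair, $a$ has job $J$ and the job profile of $w$ has been returned by $\A$. The signatures in a list, together with the constant function $1$, are linearly independent, and $S_{a,J}$ denotes their span.

Agent $a$ is \emph{covered} at a profile $w$ in which he has job $J$ if $\psi_a^{w,j}\in S_{a,J}$ for all $j$.
\end{definition}

An audit of $a$ works only if the others can be induced to play their parts in it.

\begin{definition}
A move $(z,k)$ of agent $b$ is \emph{forcible} if there is $T\in S_{b,J(k)}$ such that $k$ maximizes $T(z,l)-c\,\gamma_{z,l}$ over $l\in J(k)$ for every $c\in[0,1]$. We fix one such offer, labeled by the move, and call it the move's \emph{forcing offer}. An audit system is \emph{closed} if, for every agent $a$ and every pair $(w,j)$ in his lists, all moves $w_b$ with $b\ne a$ are forcible.
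\end{definition}

It suffices to check $c=0$ and $c=1$, so linear programming decides forcibility and finds a forcing offer. A forcible move stays forcible when the spaces grow.

\begin{lemma}\label{lem:force}
Every nonzero $\psi\in S_{b,J}$ is nonzero at some forcible move.
\end{lemma}

\begin{proof}
Changing sign if necessary, assume that $\max\psi>0$. Among the maximizers, take a move $(z,k)$ with the least effort $\gamma_{z,k}$. A sufficiently large multiple of $\psi$ forces it.
\end{proof}

\begin{lemma}[Closure]\label{lem:closure}
Every audit system can be turned in polynomial time into a closed one, without shrinking any space $S_{a,J}$.
\end{lemma}

\begin{proof}
Suppose that $(w,j)$ is listed for $(a,J)$, and that $w_b$ is not forcible for some $b\ne a$. Let $J'$ be the job of $w_b$. Check whether $b$ is covered at $(e,w_{-a})$ for every $e\in Z\times J$, and whether $a$ is covered at $(e',w_{-b})$ for every $e'\in Z\times J'$. All these profiles have the same jobs as $w$.

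If a check fails, we have found a signature outside the corresponding space. \emph{Append} its pair to that list.

Otherwise, choose a vector $y$ that is orthogonal to $1$ and to the other signatures in the list of $(a,J)$, but not to $\psi_a^{w,j}$. Consider the function
\[
e'\longmapsto\sum_{e\in Z\times J}y(e)\,F_j(e,e',w_{-\{a,b\}})
\]
on $Z\times J'$. It lies in $S_{b,J'}$ by the first family of checks, and it is nonzero at $w_b$. By Lemma~\ref{lem:force} it is nonzero at a forcible move $e'$. \emph{Replace} $w_b$ by $e'$ in the listed pair. The new signature is not orthogonal to $y$, so the list remains independent. It lies in $S_{a,J}$ by the second family of checks, so the span is unchanged.

Repeat until the system is closed. By independence, the lists hold at most $Nd$ pairs in total, so there are at most $Nd$ appends. Each coordinate of each pair is replaced at most once, so there are at most $N^2d$ replacements.
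\end{proof}

\begin{lemma}[Auditing]\label{lem:audit}
Take a closed audit system, a rational $\delta\in(0,\frac12]$, and an IC idealized contract whose offers $(J,T)$ to each agent $a$ satisfy $T\in S_{a,J}$. There is an IC contract that, with probability $1-\delta$ and independently of the types, induces the same play as the idealized one. Its job profile always comes from the idealized contract or from a listed pair. The additional expected running time is polynomial.
\end{lemma}

\begin{proof}
Draw a secret sequence of agents as follows. Stop with probability $1-\delta$; otherwise append a uniformly random agent and repeat. An agent is \emph{live} if no other agent appears in the sequence. He is \emph{audited} if he is its last element.

Run the idealized contract on the reports of the live agents, using fresh samples from the priors for the rest. This gives each agent a tentative offer. Now go through the sequence in order. At an occurrence of $a$, let $J$ be his current job. If the list of $(a,J)$ is empty, do nothing. Otherwise pick a uniformly random pair $(w,j)$ from it, and replace the offer of every $b\ne a$ by the forcing offer of $w_b$. After such a replacement the job profile is that of $w$.

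Each agent sees only his final offer and a recommendation. If the offer forces $(z,k)$ and he reported class $z$, recommend $k$. Otherwise recommend the smallest best response for his report. If the sequence is empty, this is the play of the idealized contract.

Live agents receive their side payments. To realize agent $a$'s final offer $(J,T)$, let $(w^r,j^r)$ for $r=1,\dots,q$ be the list of $(a,J)$, and write
\[
T=\lambda_0+\sum_{r=1}^q\lambda_r\,\psi_a^{w^r,j^r}.
\]
Let $P_r>0$ be the probability that all other agents have the classes prescribed by $w^r$. This is a product of known numbers $\pi_b(z)$. Pay agent $a$ the amount $\lambda_0$. In addition, pay him
\[
\frac{Nq}{\delta P_r}\,\lambda_r
\]
if he is audited, the last step picked pair $r$, the other agents reported the classes in $w^r$, and the outcome is $j^r$.

Fix agent $a$'s report, and let the others be truthful and obedient. We claim that he is audited with probability $\delta/N$, independently of his final offer. Appending $a$ to any sequence multiplies its probability by $\delta/N$. It does not change whether $a$ is live, and the added step does not change his offer. It may change whether another agent is live, but that agent's report has the same distribution as a fresh sample. So $a$'s final offer has the same distribution under both sequences, which proves the claim.

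Condition on $a$'s offer and on his being audited. The pair $r$ is uniform. No other agent is live, so their actual types still follow the priors, and their classes match $w^r$ with probability $P_r$. In that event they make the moves $w^r_{-a}$. If $a$ makes move $e$, the outcome is then $j^r$ with probability $\psi_a^{w^r,j^r}(e)$. Thus, given his message, his expected transfer for move $e$ is exactly $T(e)$, apart from the side payment.

His expected utility is therefore a mixture of two terms, with weights that he does not control. If he is live, he faces the idealized contract, where truthful and obedient play is optimal. If he is not live, his offer does not depend on his report, and truthful and obedient play is a best response to it. Hence the contract is IC.
\end{proof}

It remains to find an audit system that is rich enough to preserve the outcome distribution. The system need not span all signatures. It only has to cover the profiles that arise in a hybrid argument, and these can be sampled.

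\begin{proof}[Proof of Theorem~\ref{thm:main} for a team outcome]
Let $\eta=\delta=1/\lceil3Nd/\epsilon\rceil$. Given an audit system, let $\Pi_{a,J}$ be the orthogonal projection onto $S_{a,J}$. Give a move $e\in Z\times J$ the score $f_e=\Pi_{a,J}\mathbf{1}_e/d$, where $\mathbf 1_e$ is the unit vector of $e$, padded with zeros to dimension $d$. Then $\|f_e\|_1\le1$, and every affine function of the score on $Z\times J$ lies in $S_{a,J}$. Conversely,
\begin{equation}\label{eq:repr}
\psi(e)=d\,\langle\psi,f_e\rangle\qquad\text{for all }\psi\in S_{a,J}.
\end{equation}
Apply Proposition~\ref{prop:iron} with these scores. For a run of the resulting idealized contract, define the hybrid profiles
\[
w^{(a)}=(e_1,\dots,e_{a-1},\hat e_a,\dots,\hat e_N),\qquad a=1,\dots,N+1 .
\]
They all have the job profile that $\A$ returned. Call the run \emph{bad} if some agent $a$ is not covered at $w^{(a)}$.

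\emph{Finding the system.} Before any reports are made, start from empty lists and proceed in phases. In each phase, simulate $M=(Nd+1)/\eta$ independent runs with the current system, using fresh types and surrogates. If none is bad, stop. Otherwise append a pair whose signature is outside the corresponding space, apply Lemma~\ref{lem:closure}, and begin a new phase.

There are at most $Nd+1$ phases, and the final system is closed. A phase in which a run is bad with probability $\beta$ stops with probability $(1-\beta)^M$, and $\beta(1-\beta)^M\le1/M$. So the probability $\beta^*$ of a bad run under the final system satisfies $\E[\beta^*]\le\eta$.

\emph{Outcomes.} Fix the final system and an agent $a$, and condition on $X$ and $e_1,\dots,e_{a-1}$. This determines $w^{(a)}$, and by (b) the move $e_a$ still has its distribution given $X$. Let $\chi=\E[f_{e_a}\mid X]-f_{\hat e_a}$ and $\psi_j=\psi_a^{w^{(a)},j}$. If $a$ is covered at $w^{(a)}$, then \eqref{eq:repr} gives
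\[
\sum_j\big|\E[F_j(w^{(a+1)})]-F_j(w^{(a)})\big|=d\sum_j|\langle\psi_j,\chi\rangle|\le d\,\|\chi\|_1 ,
\]
because the functions $\psi_j$ are non-negative and sum to $1$. After removing the conditioning, the outcome distributions of $w^{(a+1)}$ and $w^{(a)}$ are within $d\eta/2+\beta^*$. By (a), the first hybrid has the outcome distribution of $\A$. The last has that of the idealized contract.

Now apply Lemma~\ref{lem:audit}, and average over the audit system. The resulting IC contract has an outcome distribution within $N(d\eta/2+\eta)+\delta\le\epsilon$ of that of $\A$. Agent $a$'s expected cost is at most $\Cost_a(\A)+\eta+\delta$, and every assigned job profile has been returned by $\A$.

\emph{Limited liability.} The coefficients $\lambda_r$ are linear in $T$. Each offer either has $|T|\le4/\eta$ or is one of polynomially many forcing offers. So a lower bound on all transfers can be computed from the audit system, before the reports. Adding a constant gives limited liability and IR.
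\end{proof}

\section{Applying the Reduction}

\subsection{Welfare}

An algorithm that maximizes welfare exactly can be implemented by paying each agent the reward minus the reported costs of the others, following Groves \cite{Groves73}. This argument does not apply to approximation algorithms. Theorem~\ref{thm:main} with accuracy $\epsilon/(N+1)$ does.

\begin{corollary}\label{cor:welfare}
For every algorithm $\A$ and $\epsilon\in(0,1)$, there is an IC and IR contract with limited liability whose welfare is at least that of $\A$ minus $\epsilon$. It runs in expected time $\mathrm{poly}(N,n,m,|Z|,1/\epsilon)$.
\end{corollary}

\subsection{Revenue for Single-Parameter Costs}\label{sec:revenue}

Let $|Z|=1$, so that action $k$ costs $c\gamma_k$. Each agent's cost has a distribution function $G$ on an interval $[\underline c,\bar c]$, with a density $g$ that is positive on $(\underline c,\bar c]$. His \emph{virtual cost} is $\varphi(c)=c+G(c)/g(c)$. The \emph{virtual welfare} of an algorithm is its expected reward minus $\sum_a\E[\varphi_a(c_a)\gamma_{k_a}]$. By Myerson's payment identity \cite{Myerson81}, every IC and IR mechanism pays each agent at least his expected virtual cost of effort, even if actions are observable. So its revenue is at most its virtual welfare.

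\begin{assumption}\label{as:elastic}
For each agent, the elasticity $c\,g(c)/G(c)$ is non-increasing on $(\underline c,\bar c]$, and $\varphi(\bar c)\le1$.
\end{assumption}

The second condition is a choice of units. The first says that $G(e^x)$ is log-concave, which holds whenever $\ln c$ has a log-concave density. Equivalently, $\alpha(c)=c/\varphi(c)\in(0,1]$ is non-increasing. We extend $\alpha$ and $\varphi$ to $\underline c$ by their limits, and assume that both can be evaluated.

\begin{theorem}\label{thm:revenue}
Consider single-parameter types that satisfy Assumption~\ref{as:elastic}, with individual outcomes or a team outcome. For every algorithm $\A$ and $\epsilon\in(0,1)$, there is an IC and IR contract, possibly with negative transfers, whose revenue is at least the virtual welfare of $\A$ minus $\epsilon$. It has Properties 2, 3 and 5 of Theorem~\ref{thm:main}.
\end{theorem}

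\begin{proof}
The function $\varphi(c)=c/\alpha(c)$ is strictly increasing. Consider the instance in which each agent's cost per unit-of-effort is $\varphi(c)$. Apply Theorem~\ref{thm:main} to $\A$ in this instance with accuracy $\epsilon/(N+1)$, and call the result the \emph{virtual contract}. The reduction calls $\A$ only on sampled types, so it never has to invert $\varphi$.

Fix an agent, and let the others be truthful and obedient. Each of his strategies in the virtual contract has an expected transfer $P$ and an expected effort $\ell\in[0,1]$. For $y\ge0$, let $U(y)$ be the supremum of $P-y\ell$ over his strategies. Let $\Gamma(c)$ be the expected effort of a truthful and obedient agent with virtual cost $\varphi(c)$. The function $U$ is convex and Lipschitz. Since the virtual contract is IC, $-\Gamma(c)$ is a subgradient of $U$ at $\varphi(c)$. Let $V(c)=\int_c^{\bar c}\Gamma(x)\,dx$.

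In the new contract, a report $c'$ is passed to the virtual contract as $\varphi(c')$. The agent receives $\alpha(c')$ times his transfer in the virtual contract, plus a lump sum with expectation
\[
V(c')-\alpha(c')\,U(\varphi(c')).
\]
Two independent simulations of the virtual contract provide this lump sum. In the first, as in \cite{APTT03}, the agent has a uniform cost in $[c',\bar c]$, and we record his effort times $\bar c-c'$. In the second he has virtual cost $\varphi(c')$, and we record his realized utility. These are unbiased estimates of $V(c')$ and $U(\varphi(c'))$.

Let type $c$ report $c'$, and write $\alpha'=\alpha(c')$. Whatever actions he takes, $\alpha'P-c\ell\le\alpha'U(c/\alpha')$. His utility is therefore at most
\[
V(c')+\alpha'U(c/\alpha')-\alpha'U(c'/\alpha')=V(c')+\int_{c'}^{c}U'(x/\alpha')\,dx .
\]
For $x>c'$ we have $x/\alpha'\le\varphi(x)$, so $U'(x/\alpha')\le-\Gamma(x)$ wherever the derivative exists. For $x<c'$ both inequalities reverse. In either case the display is at most $V(c')-\int_{c'}^c\Gamma(x)\,dx=V(c)$. Truthful and obedient play gives exactly $V(c)\ge0$. So the contract is IC and IR.

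The expected transfer to the agent is $\E[c\,\Gamma(c)+V(c)]=\E[\varphi(c)\Gamma(c)]$, by changing the order of integration. This is his expected cost in the virtual contract. Properties 3 and 4 of Theorem~\ref{thm:main} now give the revenue bound.
\end{proof}

In particular, under the assumptions of the theorem, an algorithm that obtains a fraction $\kappa$ of the maximum virtual welfare yields a contract that earns a fraction $\kappa$ of the optimal revenue with \emph{observable} actions, up to an additive $\epsilon$.

\subsection{Limits of the Reduction}

Call a contract \emph{open} if each agent's message includes the entire recommended action profile and his own transfer for every outcome. The contract for individual outcomes remains IC when this information is revealed. For teams, no efficient reduction has this property.

\begin{proposition}\label{prop:secrecy}
Consider a reduction for team instances that always produces an open IC contract whose outcome distribution is within $1/4$ of the algorithm's. On some instance it makes $2^{\Omega(N)}$ queries in expectation. This holds even with known costs, three actions and two outcomes.
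\end{proposition}

\begin{proof}
Each agent has the single job $\{0,1,2\}$. Action $0$ is free, and actions $1$ and $2$ each cost $1/N$. The team fails if anyone takes action $0$. Otherwise it succeeds with probability $Y(k)$, for an unknown function $Y:\{1,2\}^N\to[\frac12,1]$. The algorithm returns $(1,\dots,1)$.

The contract succeeds with probability at least $1/4$, so with at least this probability it recommends some $k\in\{1,2\}^N$. No agent prefers action $0$, so each is paid strictly more for success than for failure. No agent prefers to switch between actions $1$ and $2$, so $k$ is a local maximum of $Y$ on the hypercube. Finding a local maximum with constant probability takes $2^{\Omega(N)}$ randomized queries \cite{Aldous83,Aaronson06}.
\end{proof}

The next example is in the spirit of the AND technology of \cite{BFN06}.

\begin{proposition}\label{prop:ll}
There are instances with individual outcomes and uniform costs, satisfying Assumption~\ref{as:elastic}, in which an algorithm has virtual welfare $3/4$ and every IC contract with limited liability has revenue at most $e^{-\Omega(\sqrt N)}$.
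\end{proposition}

\begin{proof}
Let $N\ge128^2$ and $q=1/\sqrt N$. Costs are uniform on $[0,\frac12]$, so $\varphi(c)=2c$. Each agent has one job with two actions. Working takes effort $1/(2N)$ and always succeeds. Shirking is free and succeeds with probability $1-q$. The reward is $1$ if all agents succeed, and $0$ otherwise. Having everyone work gives virtual welfare $3/4$.

Take an IC contract with limited liability. Suppose an agent of type $c$ is told to work, and expects a transfer $P$ if he does. By shirking he gets at least $(1-q)P$, so $P\ge c/(2\sqrt N)$. If $I$ is the random set of agents who work, the revenue is thus at most
\[
\E\Big[(1-q)^{N-|I|}-\sum_{a\in I}\frac{c_a}{2\sqrt N}\Big].
\]
By Hoeffding's inequality, except with probability $e^{-N/32}$, fewer than $N/4$ agents have cost below $1/16$. Suppose this holds. If $|I|>N/2$, the sum is at least $\sqrt N/128\ge1$. If $|I|\le N/2$, the first term is at most $e^{-\sqrt N/2}$. So the revenue is at most $e^{-\sqrt N/2}+e^{-N/32}$.
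\end{proof}

\section{Conclusion}

Hidden action restricts which allocation rules can be implemented. We have shown that, for independent types and with black-box access alone, the outcomes of any algorithm can still be obtained at the algorithm's cost, up to an arbitrarily small error.

Two questions remain. Our audit payments can be exponentially large, and we do not know whether exact IC for teams is possible with polynomially bounded transfers. Also, Proposition~\ref{prop:ll} rules out virtual welfare as a revenue target under limited liability. It would be valuable to identify the algorithmic problem that takes its place for general teams.

\end{document}
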